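# Kernel regression for censored data without mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the right censored model in which the covariates and lifetimes form an arbitrary sequence, and the censoring times form an independent stationary sequence of unknown law. Neither sequence is assumed to be mixing or ergodic, so the Kaplan-Meier estimator can be inconsistent. When the conditional censoring hazard is bounded, we construct weights which recover each complete-data average with error $O(\sqrt{\log\log n/\log n})$, uniformly over the model. We also prove, without the hazard condition, that the error of the Kaplan-Meier weights is controlled in finite samples by a periodogram of the observed data. This second bound is optimal up to logarithmic factors. Both results are applied to kernel regression.

**Keywords and phrases:** Balancing weights · Censored data · Kaplan-Meier estimator · Kernel regression · Periodogram · Stationarity.

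**Mathematics Subject Classification:** 62N02 · 62G05 · 62M15.

## Contents

1. Introduction
2. Definition of estimators
3. Assumptions and main results
4. Examples
5. Proofs

## 1. Introduction

Let $(X_i,Y_i)_{i\ge1}$ be a sequence of covariates in $\mathbb R^d$ and lifetimes, and let $(C_i)_{i\geq1}$ be a sequence of censoring times independent of it. The data are $X_i$, $T_i=Y_i\wedge C_i$ and $\delta_i=\mathbb 1_{\{Y_i\le C_i\}}$ for $i\le n$. With complete data, the regression function $m$ would be estimated by a local average $\sum\omega_iY_i$. Under censoring one uses $\sum\omega_iW_iY_i$, where the weight $W_i$ vanishes when $\delta_i=0$. The usual choice of $W_i$ comes from the Kaplan-Meier estimator (KME) of the censoring law.

For independent data, these weights were studied by Stute and Wang [18], Carbonez *et al.* [6] and Kohler *et al.* [14]. Finite-sample inequalities are due to Bitouzé *et al.* [2] and Goldberg [10]. Under $\alpha$-mixing, Cai [4, 5] treated the KME, and El Ghouch and Van Keilegom [9] treated local linear regression. Guessoum and Ould-Saïd [11], whose paper is our starting point, let both the lifetimes and the censoring times be $\alpha$-mixing at a fast enough polynomial rate. They give the uniform rate $\sqrt{\log n/(nh_n^d)}+h_n$ for the kernel estimator.

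Beyond mixing, Chaouch and Khardani [7] consider ergodic data with iid censoring, and Anevski [1] considers long-range dependence. Arbitrary data values are allowed by Chen *et al.* [8], who need the sampling law or repeated draws from it. Hultberg *et al.* [13] allow dependent lifetimes when the conditional censoring law is known. If the probabilities of observation are unknown and vary freely with $i$, uniformly consistent estimation is impossible (Robins and Ritov [17]).

Mixing has two roles in [11]. It makes the complete-data estimator converge, and it keeps the censoring from falling into step with the lifetimes. The second role is real: if the two sequences share a season, the KME can be inconsistent although they are independent, stationary and ergodic (Example 4.1). Our aim is to show that censoring can nevertheless be undone with no mixing at all.

* There are weights for which the censored average approaches the complete-data average, uniformly over all bounded lifetime sequences and all stationary censoring laws with bounded conditional hazard (Theorem 3.1).
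* For the KME weights, the distance between the two averages obeys a Chebyshev inequality whose scale is computed from the data. Stationarity of the censoring is the only condition on the serial dependence (Theorem 3.2). Up to logarithms, no estimator satisfies a better inequality of this form (Theorem 3.3).

We know of no earlier result of either kind.

Several ingredients are borrowed. Choosing weights by balancing is a standard idea (Zubizarreta [24]; Yiu and Su [22] for censoring), and our approximation step is the boosting argument of Trevisan *et al.* [20]. Our test classes are modelled on the uniformly almost periodic functions of Tao [19]. We bound their entropy by Maurey's sampling method in operator norm, as in Krahmer *et al.* [15]. Harris [12] used the stationarity of one series as the only source of randomness in a test of independence.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives examples which delimit the assumptions. The proofs are in Section 5.

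## 2. Definition of estimators

Let $n\ge3$ and suppose that the lifetimes lie in $[0,\tau]$. Let $\omega_1,\dots,\omega_n\ge0$ be functions of the covariates with sum $1$. The main cases are $\omega_i=1/n$ and the Nadaraya-Watson weights

$$\omega_i(x)=\frac{K((x-X_i)/h_n)}{nh_n^d\,\ell_n(x)},\qquad \ell_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),$$

where $K$ is a bounded probability density (put $\omega_i(x)=1/n$ if $\ell_n(x)=0$). The complete-data estimator is $m_n^0(x)=\sum\omega_i(x)Y_i$.

Operations on vectors of $\mathbb R^n$ are coordinatewise, and scalars are identified with constant vectors. We write $\langle z\rangle=\sum\omega_iz_i$ and $z^\circ=z-\langle z\rangle$.

**Balancing weights.** Given $\lambda>0$, put

$$\kappa=n\max_i\omega_i,\qquad r_n=\sqrt{\frac{\log(\kappa\log n)}{\log n}},\qquad J=\max\Big\{1,\Big\lfloor\frac1{16r_n^2}\Big\rfloor\Big\},$$

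$$t_j=j\tau/J,\qquad M=e^{\lambda\tau},\qquad \beta=e^{\lambda\tau/J}-1 .$$

For a finite set $\mathcal W\subset[-1,1]^n$, let $\mathcal S(\mathcal W)$ be the set of all vectors $g$ of the form

$$g_i=\frac1n\sum_{s=1}^n\sigma_s\,w^s_i\,x_{i+s},\qquad \sigma_s=\pm1,\quad w^s\in\mathcal W,\quad x\in[-1,1]^{2n}.\tag{1}$$

An $\eta$-net of a set means a subset which is $\eta$-dense for the norm $(n^{-1}\sum z_i^2)^{1/2}$. Starting from $\mathcal W_0=\{1\}$, define the following sets for $j=1,\dots,J$.

* $\mathcal S_j=\mathcal S(\mathcal W_{j-1}/M)$, and $\mathcal N_j$ is a $J^{-2}\kappa^{-1/2}$-net of $\mathcal S_j$ of least cardinality.
* $\mathcal V_j$ consists of the vectors obtained from $0$ by at most $J^2$ moves $v\mapsto0\vee(v\pm g/J)\wedge1$ with $g\in\mathcal N_j$.
* $\mathcal W_j=\{w(1+\beta v):w\in\mathcal W_{j-1},\ v\in\mathcal V_j\}$.

These sets do not depend on $(T_i,\delta_i)$, and $1\in\mathcal W_j\subset[1,M]^n$. Put $w_0=1$. Given $w_{j-1}$, let

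$$\hat I_j(v)=w_{j-1}\Big(\beta v\,\mathbb 1_{\{T\ge t_j\}}-(1-\delta)\mathbb 1_{\{t_{j-1}\le T<t_j\}}\Big).$$

Choose $v_j\in\mathcal V_j$ to minimize $\max_{g\in\mathcal N_j}|\langle\hat I_j(v)g\rangle|$, and put $w_j=w_{j-1}(1+\beta v_j)$. Thus the weight lost by censoring in the $j$th interval is passed to survivors who resemble the lost units on all the tests in $\mathcal N_j$. The balancing weights are

$$W^B_i=\delta_i\,w_{j,i},\qquad j=\lfloor JT_i/\tau\rfloor.$$

**Kaplan-Meier weights and their periodogram.** Fix $\rho\in(0,1)$. Let $\Gamma(t)=\max\{\rho,\bar G_n(t-)\}$, where $\bar G_n$ is the KME of the censoring survival function, with deaths preceding censorings at ties. Put $W_i^K=\delta_i/\Gamma(T_i)$. Apart from the floor $\rho$,

$$m_n(x)=\sum_{i=1}^n\omega_i(x)W_i^KT_i$$

is the estimator of [11]. Define the vector-valued paths

$$P_i(t)=\frac{\delta_i\mathbb 1_{\{T_i<t\}}}{\Gamma(T_i)},\qquad Q_i(t)=\frac{\mathbb 1_{\{T_i\ge t\}}}{\Gamma(t)},\qquad Z=P+Q-1,\qquad t\ge0 .$$

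With $\mathrm e(u)=\exp(\sqrt{-1}\,u)$, define for a vector and for a path, respectively,

$$\|z\|=\sup_{\theta}\Big|\sum_{i=1}^n\omega_iz_i\,\mathrm e(i\theta)\Big|,\qquad [z]_p=\sup_{u_0<\dots<u_k}\Big(\sum_l\|z(u_l)-z(u_{l-1})\|^p\Big)^{1/p}.$$

Our statistic is

$$D_n=\Pi_n\Big(5+2\log\frac2{\rho\Pi_n}\Big),\qquad\Pi_n=\max\{[Z]_2,[P^\circ]_2\},$$

with $D_n=0$ if $\Pi_n=0$. Each coordinate of $Z$ and $P^\circ$ starts at $0$ and has total variation at most $2/\rho$. Since $\|z\|\le\langle|z|\rangle$, we get

$$[Z]_1\le2/\rho,\qquad[P^\circ]_1\le2/\rho,\qquad\Pi_n\le2/\rho,\qquad5\Pi_n\le D_n.\tag{2}$$

Finally, the combined weights are $W^*=W^K$ if $D_n\le1/J$, and $W^*=W^B$ otherwise.

## 3. Assumptions and main results

The following conditions will be used.

**A1)** The sequence $(C_i)$ is nonnegative, strictly stationary and independent of $(X_i,Y_i)_{i\geq1}$.

**A2)** $0\le Y_i\le\tau$ for all $i$.

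**A3)** With $\mathcal F_i=\sigma(C_1,\dots,C_i)$, for all $i$ and $0\le s\le t\le\tau$,
$$\mathbb P(C_i\ge t\mid\mathcal F_{i-1})\ge e^{-\lambda(t-s)}\,\mathbb P(C_i\ge s\mid\mathcal F_{i-1})\quad a.s.$$

**A4)** The sequence $(X_i,Y_i,C_i)$ is stationary and $\alpha$-mixing, $\mathbb P(Y_1=\tau)>0$ and $\mathbb P(C_1\ge\tau)>\rho$.

**A5)** $\omega_i=k_n(X_i)/\sum_jk_n(X_j)$ with $0\le k_n\le1$ and $p_n=\mathbb Ek_n(X_1)>0$. There are positive integers $q_n$ such that
$$\gamma_n:=\sqrt{\frac{q_n\log n}{np_n}}\to0,\qquad\sum_nn^4q_n^{-3}\alpha(q_n)<\infty .$$

**Remark 3.1** *Assumptions A1–A3 put no restriction on the dependence of $(X_i,Y_i)$, which may be nonstationary or nonrandom. Assumption A3 says that the hazard rate of $C_i$ given the past is at most $\lambda$. It allows seasonal, long-memory and nonergodic censoring. Unbounded lifetimes can be replaced by $Y_i\wedge\tau$, which also creates the atom in A4. Assumptions A4 and A5 serve only to evaluate $D_n$ in the classical setting.*

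In Theorems 3.1 and 3.2, expectations and probabilities are conditional on $(X_i,Y_i)_{i\geq1}$. The letter $c$ denotes a positive constant which may change from line to line.

**Theorem 3.1** *Assume A1–A3, and let $W$ be $W^B$ or $W^*$. For every $n\ge3$ and every vector $f\in\mathbb R^n$ which is a function of $(X_i,Y_i)_{i\le n}$,*

$$\mathbb E\Big|\sum_{i=1}^n\omega_iW_if_i-\sum_{i=1}^n\omega_if_i\Big|\le c\,r_n\Big(\sum_{i=1}^n\omega_if_i^2\Big)^{1/2},$$

*where $c$ depends only on $\lambda\tau$ and $\rho$. For $\omega_i=1/n$ we have $r_n=\sqrt{\log\log n/\log n}$.*

**Remark 3.2** *For $f_i=\varphi(X_i,Y_i)$ the first sum is observable. Suppose that $(X_i,Y_i)$ is stationary and ergodic, and take $\omega_i=1/n$. The weights are bounded, so truncation and the ergodic theorem give $n^{-1}\sum W_i\varphi(X_i,T_i)\to\mathbb E\varphi(X_1,Y_1)$ in $L^1$ for every integrable $\varphi$. The KME does not have this property.*

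The next result does not use A3. Let $|\varphi|_{BV}$ be the sum of the sup norm and the total variation of $\varphi$ on $[0,\tau]$.

**Theorem 3.2** *Assume A1 and A2. For every $\varphi$ of bounded variation and every $u>0$,*

$$\mathbb P\Big\{\Big|\sum_{i=1}^n\omega_iW_i^K\varphi(T_i)-\sum_{i=1}^n\omega_i\varphi(Y_i)\Big|>u\,|\varphi|_{BV}\,D_n\Big\}\le\frac{200}{\rho^2u^2}.$$

When the data happen to be mixing, $D_n$ is small.

**Proposition 3.1** *Under A1, A2, A4 and A5, $D_n=O(\gamma_n\log n)$ a.s. Moreover, a.s. $\Gamma(t)=\bar G_n(t-)$ on $[0,\tau]$ for all large $n$.*

**Remark 3.3** *One may take $q_n=1$ for independent data, and $q_n$ of order $\log n$ under geometric mixing. For kernel weights with $p_n\asymp h_n^d$, the bound on $D_n$ is then the stochastic term $\sqrt{\log n/(nh_n^d)}$ of [11], up to logarithms. If $\alpha(n)=O(n^{-\nu})$ with $\nu>2$ and $\omega_i=1/n$, take $q_n=\lceil n^b\rceil$ with $5/(3+\nu)<b<1$. Then a.s. $W^*=W^K$ for all large $n$, so using $W^*$ costs nothing asymptotically in the classical setting.*

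**Theorem 3.3** *Let $\omega_i=1/n$, $\tau=3$ and $\rho=1/4$. There are positive constants $c_1,c_2,n_0$ with the following property. For $n\ge n_0$, every integer $1\le k<n/2$ and every estimator $\hat\mu$, there exist nonrandom lifetimes and a censoring sequence satisfying A1 and A2 for which*

$$\mathbb P\Big\{\Big|\hat\mu-\frac1n\sum_{i=1}^nY_i\Big|\ge\frac{c_1}{\sqrt{k\log n}}\ \text{ and }\ D_n\le\frac{c_2\log^2n}{\sqrt n}\Big\}\ge\frac{c_1k}n .$$

At confidence $1-\varepsilon$, Theorem 3.2 bounds the error by a multiple of $D_n/\sqrt\varepsilon$. Taking $k\asymp n\varepsilon$ shows that no estimator improves this guarantee by more than a factor of order $\log^{5/2}n$.

**Corollary 3.1** *Assume A1 and A2, and put $m_n^*(x)=\sum\omega_i(x)W_i^*T_i$.*

*i) With $D_n$ computed from $\omega(x)$, we have $\mathbb P\{|m_n(x)-m_n^0(x)|>2\tau uD_n\}\le200/(\rho u)^2$.*

*ii) Assume A3, $\log(1/h_n)=o(\log n)$ and $1/\ell_n(x)=O_{\mathbb P}(1)$. With $W^*$ computed from $\omega(x)$, we have $m_n^*(x)-m_n^0(x)\to0$ in probability.*

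*iii) Assume A3 and that $K$ is continuous with integrable Fourier transform. With $W^*$ computed once from $\omega_i=1/n$,*
$$\mathbb E\sup_{x\in\mathbb R^d}\ell_n(x)\,|m_n^*(x)-m_n^0(x)|\le\frac c{h_n^d}\sqrt{\frac{\log\log n}{\log n}} .$$

*iv) In iii), suppose also that $K$ has compact support and that $\mathbb E(Y_i\mid X_1,\dots,X_i,Y_1,\dots,Y_{i-1})=m(X_i)$ with $m$ Lipschitz. On any set $\mathcal C$ with $1/\inf_{\mathcal C}\ell_n=O_{\mathbb P}(1)$,*
$$\sup_{x\in\mathcal C}|m_n^*(x)-m(x)|=O_{\mathbb P}\Big(h_n+\frac1{h_n^d}\sqrt{\frac{\log\log n}{\log n}}\Big).$$

**Remark 3.4** *We do not know whether the logarithmic rate in Theorem 3.1 is optimal. The search which defines $W^B$ is finite but not practical. In contrast, $D_n$ is computed from Fourier sums along a step function.*

## 4. Examples

In this section $\tau=2$. Let $G_p$ be the law which gives mass $p$ to the point $2$ and spreads the rest uniformly on $[0,1)$. For $p\ge1/2$, its hazard rate on $[0,2)$ is at most $1$.

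**Example 4.1 (the KME fails under A1–A3).** Let the lifetimes alternate between $1$ and $2$, with a fair random phase. Given an independent fair variable $\vartheta\in\{0,1\}$, let the $C_i$ be independent, with law $G_{1/2}$ if $i+\vartheta$ is even and $G_1$ otherwise. Both sequences are stationary and ergodic, and A3 holds with $\lambda=1$. The Kaplan-Meier mean converges to $4/3$ or $5/3$, each with probability $1/2$, while the true mean is $3/2$. Weighting by the true marginal censoring law gives the same wrong limits.

**Example 4.2 (stationarity cannot be dropped).** This is a version of the obstruction in [17]. Consider two models of iid pairs with $Y_i\in\{1,2\}$. In the first, $\mathbb P(Y_i=1)=1/2$ and $C_i$ has law $G_{2/3}$ independently of $Y_i$. In the second, $\mathbb P(Y_i=1)=2/3$, and $C_i$ has law $G_{1/2}$ if $Y_i=1$ and $G_1$ if $Y_i=2$.

The observations have the same law in both models, but the means are $3/2$ and $4/3$. Once the lifetimes are fixed, the $C_i$ are independent and satisfy A3 in both models. Hence no estimator satisfies Theorem 3.1 without stationarity.

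**Example 4.3 (a marginal condition cannot replace A3).** Replace $G_{1/2}$ by $G_0$ in Example 4.1. The marginal censoring law is $G_{1/2}$, so it has bounded hazard and $\mathbb P(C_1\ge\tau)>0$. Yet every second lifetime is censored before time $1$, and the average of an arbitrary sequence in $\{1,2\}$ cannot be estimated.

## 5. Proofs

The theorems follow from a series of lemmas. In Lemmas 5.1–5.6 we condition on $(X_i,Y_i)_{i\geq1}$. By A1 this leaves the law of $(C_i)$ unchanged, and it makes $Y$, $\omega$ and $f$ nonrandom.

**Lemma 5.1** *Let $(V_i)$ be stationary with $|V_i|\le1$. Let $w$ be a random element of a finite set $\mathcal W\subset[-1,1]^n$, and let $\xi$ be a random variable with $|\xi|\le1$. Then, whatever their joint law, for every $z\in\mathbb R^n$,*
$$\Big|\sum_iz_i\,\mathbb E(\xi w_iV_i)\Big|\le\max_{g\in\mathcal S(\mathcal W)}\sum_iz_ig_i .$$

**Proof of Lemma 5.1:** Put $F_s=\max_{w'\in\mathcal W}|\sum_iz_iw'_iV_{i+s}|$. The left side is at most $\mathbb EF_0$, which equals $\mathbb E(n^{-1}\sum_{s=1}^nF_s)$ by stationarity. In (1), take $x=(V_1,\dots,V_{2n})$, and let $\sigma_s$ and $w^s$ attain $F_s$. Then $n^{-1}\sum_sF_s=\sum_iz_ig_i$. ∎

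The next lemma shows that passing from $\mathcal W$ to $\mathcal S(\mathcal W)$ increases the entropy only moderately, although (1) has more than $n$ free parameters.

**Lemma 5.2** *For $1/n\le\eta\le1$, the set $\mathcal S(\mathcal W)$ has an $\eta$-net $\mathcal N$ with*
$$\log|\mathcal N|\le c\,\eta^{-2}\log n\,\log(n|\mathcal W|),$$
*where $c$ is an absolute constant.*

**Proof of Lemma 5.2:** Write (1) as $g=Ax$, where $A=n^{-1}\sum_sA_s$ and $(A_sx)_i=\sigma_sw_i^sx_{i+s}$. Call such an $n\times2n$ matrix $A$ admissible. Each $A_s$ has operator norm at most $1$ and belongs to a fixed set of at most $2n|\mathcal W|$ matrices. The $A_s$ occupy different diagonals, so $A$ has at most $n^2$ nonzero entries, each bounded by $1/n$. Its Hilbert-Schmidt norm is therefore at most $1$.

Let $\varepsilon=\eta/12$ and $k=\lceil10\varepsilon^{-2}\log(4n)\rceil$. We use the matrix Bernstein inequality ([21], Theorem 1.6): the sum of $k$ independent centered $d_1\times d_2$ matrices of norm at most $R$ has norm at least $t$ with probability at most
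$$(d_1+d_2)\exp\{-t^2/(2kR^2+2Rt/3)\}.$$
For $s_1,\dots,s_k$ independent and uniform on $\{1,\dots,n\}$, it gives
$$\mathbb P\Big\{\Big\|\frac1k\sum_{l}A_{s_l}-A\Big\|_{op}\ge\varepsilon\Big\}\le3n\,e^{-k\varepsilon^2/10}<1 .$$
So the admissible matrices are covered by $(2n|\mathcal W|)^k$ balls of radius $\varepsilon$ in operator norm. Pick an admissible matrix $A'$ in each ball which contains one.

At most $\varepsilon^{-2}$ singular values of $A'$ exceed $\varepsilon$. Hence $A'$ is within $\varepsilon$ of a contraction $A''$ of rank at most $\varepsilon^{-2}$. The image under $A''$ of the Euclidean ball of radius $\sqrt{2n}$ is covered by at most $(3/\varepsilon)^{\varepsilon^{-2}}$ balls of radius $\varepsilon\sqrt{2n}$.

It follows that $\mathcal S(\mathcal W)$ is covered by at most $(2n|\mathcal W|)^k(3/\varepsilon)^{\varepsilon^{-2}}$ Euclidean balls of radius $4\varepsilon\sqrt{2n}\le\eta\sqrt n/2$. One point of $\mathcal S(\mathcal W)$ from each ball which meets it gives the net. ∎

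In the next two lemmas, $c$ depends only on $\lambda\tau$, and
$$a_j=\mathbb 1_{\{Y\ge t_j\}},\qquad b_j=\mathbb 1_{\{C\ge t_j\}},\qquad L_j=w_jb_j,\qquad I_j=a_j(L_j-L_{j-1}).$$
Note that $L_0=1$, $|I_j|\le M$ and $\beta\le c/J$. By A3, $\mathbb P(t_{j-1}\le C_i<t_j)\le\beta$.

**Lemma 5.3** *Under A1–A3,*
$$\sum_{j=1}^J\mathbb E\max_{g\in\mathcal S_j}|\langle I_jg\rangle|\le\frac cJ.$$

**Proof of Lemma 5.3:** The claim is trivial for bounded $J$. We may thus assume that $n$ is large and $J\ge2$, so that $J\le\log n$ and $(\kappa\log n)^{16J}\le n$.

*Size of the classes.* Put $H_j=\log(n|\mathcal W_j|)$. Lemma 5.2 gives $\log|\mathcal N_j|\le c\kappa J^4H_{j-1}\log n$. Also $|\mathcal V_j|\le(2|\mathcal N_j|+1)^{J^2}$. Hence both $H_j$ and $\log(2|\mathcal W_{j-1}||\mathcal N_j|)$ are at most $(\kappa\log n)^8H_{j-1}$. Since $H_0=\log n$,
$$\log(2|\mathcal W_{j-1}||\mathcal N_j|)\le(\kappa\log n)^{8J}\log n\le\sqrt n\log n,\qquad j\le J.\tag{3}$$

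*The ideal update.* Fix $j$ and define $v^*$ by
$$1+\beta v_i^*=\frac{\mathbb P(C_i\ge t_{j-1}\mid\mathcal F_{i-1})}{\mathbb P(C_i\ge t_j\mid\mathcal F_{i-1})}.$$
By A3, $v^*\in[0,1]^n$. The coordinates of $\zeta=a_j((1+\beta v^*)b_j-b_{j-1})$ are martingale differences in $i$, bounded by $M$. Put
$$N_j=\max\{|\langle w\zeta g\rangle|:w\in\mathcal W_{j-1},\ g\in\mathcal N_j\}.$$
The maximum is over nonrandom sets, and $\sum\omega_i^2\le\kappa/n\le n^{-15/16}$. Azuma's inequality and (3) give
$$\mathbb EN_j\le c\,(n^{-15/16}\sqrt n\log n)^{1/2}\le cJ^{-2}.\tag{4}$$

*Approximation in $\mathcal V_j$.* Let $p=w_{j-1}a_jb_j/M\in[0,1]^n$. Suppose that $v\in[0,1]^n$ satisfies $|\langle p(v-v^*)g\rangle|>1/J$ for some $g\in\mathcal N_j$. One of the two moves associated with $g$ then lowers $\langle p(v-v^*)^2\rangle$ by more than $2J^{-2}-J^{-2}$, since truncation to $[0,1]$ cannot increase it. At $v=0$ this quantity is at most $1$. So there is $v\in\mathcal V_j$ with
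$$\max_{g\in\mathcal N_j}|\langle p(v-v^*)g\rangle|\le1/J.\tag{5}$$

*Conclusion.* Put $o_j=\mathbb 1_{\{t_{j-1}\le C<Y<t_j\}}$. Then $(1-\delta)\mathbb 1_{\{t_{j-1}\le T<t_j\}}=a_j(b_{j-1}-b_j)+o_j$, and so
$$\hat I_j(v)=w_{j-1}\big(\zeta-o_j+\beta a_jb_j(v-v^*)\big),\qquad I_j=\hat I_j(v_j)+w_{j-1}o_j .$$
By (5) and the minimality of $v_j$,
$$\max_{g\in\mathcal N_j}|\langle I_jg\rangle|\le N_j+2M\langle o_j\rangle+M\beta/J .$$
For each $g\in\mathcal S_j$ there is $g'\in\mathcal N_j$ with $\langle(g-g')^2\rangle\le J^{-4}$. Passing from $\mathcal N_j$ to $\mathcal S_j$ therefore adds at most $M/J^2$. For each $i$, the variable $o_{j,i}$ can be nonzero for at most one nonrandom index $j$, so $\sum_j\mathbb E\langle o_j\rangle\le\beta$. Summing over $j$ and using (4) completes the proof. ∎

**Lemma 5.4** *Under A1–A3, $\mathbb E|\langle(W^B-1)f\rangle|\le cJ^{-1/2}\langle f^2\rangle^{1/2}$.*

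**Proof of Lemma 5.4:** Put $j(i)=\lfloor JY_i/\tau\rfloor$ and $\tilde W_i=L_{j(i),i}$. This differs from $W_i^B$ only if $t_{j(i)}\le C_i<Y_i$. Hence $\mathbb E|\langle(\tilde W-W^B)f\rangle|\le M\beta\langle|f|\rangle$, and it suffices to treat $\tilde W$.

Let $\xi$ be the sign of $\langle(\tilde W-1)f\rangle$. Define the nonrandom vectors $g_j=\mathbb E[\xi(L_j-1)]$ and $z_i=g_{j(i),i}$. Then
$$\mathbb E|\langle(\tilde W-1)f\rangle|=\langle zf\rangle\le\langle z^2\rangle^{1/2}\langle f^2\rangle^{1/2}.$$
Since $g_0=0$ and $a_j(g_j-g_{j-1})=\mathbb E(\xi I_j)$, telescoping gives
$$\langle z^2\rangle=\sum_{j=1}^J\langle a_j(g_j^2-g_{j-1}^2)\rangle=2\sum_{j=1}^J\mathbb E\big[\xi\langle I_jg_{j-1}\rangle\big]+\sum_{j=1}^J\langle a_j(g_j-g_{j-1})^2\rangle .$$
We have $|g_j-g_{j-1}|\le\mathbb E|L_j-L_{j-1}|\le2M\beta$. So the last sum is at most $c/J$.

For the first sum, write $g_{j-1}=\mathbb E(\xi w_{j-1}b_{j-1})-\mathbb E\xi$. Apply Lemma 5.1 with $(w,V)=(w_{j-1}/M,b_{j-1})$ and with $(w,V)=(1/M,1)$. For every $y\in\mathbb R^n$ this gives
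$$|\langle yg_{j-1}\rangle|\le2M\max_{g\in\mathcal S_j}|\langle yg\rangle|.$$
Take $y$ to be the realized value of $I_j$ and use Lemma 5.3. We obtain $\langle z^2\rangle\le c/J$. ∎

We turn to the KME weights. Let $\|g\|_*=\sup\{|\langle zg\rangle|:\|z\|\le1\}$, and let $[g]_2^*$ denote the 2-variation for this seminorm. The following is Young's argument [23] at the critical exponent.

**Lemma 5.5** *Let $z_0,\dots,z_l$ and $g_1,\dots,g_l$ be vectors. Suppose that $[z]_2\le\Pi$ and $[z]_1\le R$ with $0<\Pi\le R$, and that $\max_j\|g_j\|_*\le B$ and $[g]_2^*\le B$. Then*
$$\Big|\sum_{j=1}^l\langle(z_j-z_{j-1})g_j\rangle\Big|\le B\,\Pi\,\big(5+2\log(R/\Pi)\big).$$

**Proof of Lemma 5.5:** Consider the analogous sum along indices $0=j_0<\dots<j_{q+1}=l$. Deleting an interior index $j_r$ changes it by at most
$$\|z_{j_r}-z_{j_{r-1}}\|\,\|g_{j_{r+1}}-g_{j_r}\|_*.$$
The smallest of these $q$ products is at most their geometric mean, hence at most $\min(\Pi q^{-1/2},Rq^{-1})\,Bq^{-1/2}$. Delete the interior indices one at a time in this way. The term which remains is at most $B\Pi$. With $N=\lceil R^2/\Pi^2\rceil$, the total is at most
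$$B\Pi+B\sum_{q\le N}\frac\Pi q+B\sum_{q>N}\frac R{q^{3/2}}\le B\Pi\,(4+\log N).$$
Finally $\log N\le1+2\log(R/\Pi)$. ∎

**Lemma 5.6** *Assume A1 and A2. Let $\xi$ be any square integrable random variable, and put $B=2(\mathbb E\xi^2)^{1/2}/\rho$.*

*i) $|\mathbb E[\xi\langle(W^K-1)f\rangle]|^2\le2B\,\mathbb E(|\xi|D_n)\,\langle f^2\rangle$.*

*ii) If $\xi\ge0$ and $\mathbb E\xi=1$, then $|\mathbb E[\xi\langle(W^K-1)\varphi(Y)\rangle]|\le5B\,\mathbb E(\xi D_n)\,|\varphi|_{BV}$.*

**Proof of Lemma 5.6:** Let $s_1<\dots<s_k$ be the distinct lifetimes, and put $s_0=0$ and $s_{k+1}=\tau+1$. In this proof only, set
$$a_j=\mathbb 1_{\{Y\ge s_j\}},\qquad d_j=\mathbb 1_{\{Y=s_j\}},\qquad L_j=\frac{\mathbb 1_{\{C\ge s_j\}}}{\Gamma(s_j)},\qquad g_j=\mathbb E[\xi(L_j-1)].$$
Write $Z_j,P_j,Q_j$ for the values at $s_j$, and $\bar U=\mathbb E(\xi U)$ for any $U$. Then $L_0=1$, $Z_0=0$ and
$$Z_j-Z_{j-1}=a_j(L_j-L_{j-1}),\qquad P_{j+1}-P_j=d_jL_j,\qquad Q_j=a_jL_j,\qquad Z_k=W^K-1 .$$

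*Step 1: the vectors $g_j$ have bounded dual norm.* If $(V_i)$ is stationary and square integrable, Herglotz's theorem gives $\mathbb E\langle zV\rangle^2\le\|z\|^2\,\mathbb EV_1^2$ for nonrandom $z$. By the Cauchy-Schwarz inequality, for any square integrable $\xi'$,
$$\|\mathbb E(\xi'V)\|_*\le(\mathbb E\xi'^2\;\mathbb EV_1^2)^{1/2}.\tag{6}$$
For $j<l$ we have
$$L_l-L_j=-\frac{\mathbb 1_{\{s_j\le C<s_l\}}}{\Gamma(s_l)}+\mathbb 1_{\{C\ge s_j\}}\Big(\frac1{\Gamma(s_l)}-\frac1{\Gamma(s_j)}\Big).$$
Apply (6) to each term, with the indicator as $V$. Along a partition, the probabilities $\mathbb P(s_j\le C_1<s_l)$ sum to at most $1$. The squared increments of $1/\Gamma$ sum to at most $\rho^{-2}$. Hence $[g]_2^*\le B$, and $\|g_j\|_*\le B$ because $g_0=0$.

*Step 2: a quadratic bound.* Since $\bar Z_j-\bar Z_{j-1}=a_j(g_j-g_{j-1})$, we have
$$\langle\bar Z_l^2\rangle=\langle a_lg_l^2\rangle+\sum_{j<l}\langle d_jg_j^2\rangle=\mathbb E\Big[\xi\sum_{j\le l}\langle(Z_j-Z_{j-1})(g_j+g_{j-1})\rangle\Big].$$
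Apply Lemma 5.5 to each realization, using (2). (The sum vanishes if $\Pi_n=0$.) This yields
$$\langle\bar Z_l^2\rangle\le2B\,\mathbb E(|\xi|D_n),\qquad l\le k.\tag{7}$$
Taking $l=k$ proves i).

*Step 3: a linear bound.* Now let $\xi\ge0$ and $\mathbb E\xi=1$, so that $B\ge2$ and $\bar L_j=1+g_j$. Put
$$e_l=\sum_{j\le l}\langle d_jg_j\rangle,\qquad\mu_j=\frac{\langle d_j\bar L_j\rangle}{\langle a_j\bar L_j\rangle}\in[0,1],$$
with $e_0=0$ and $0/0=0$. We use three identities:
$$\langle a_jg_j\rangle=\langle\bar Z_j\rangle-e_{j-1},\qquad(d_j-\mu_ja_j)\bar L_j=\bar P^\circ_{j+1}-\bar P^\circ_j-\mu_j\bar Q^\circ_j,\qquad g_j=\bar L_jg_j-g_j^2 .$$
The second holds because its left side has $\omega$-mean zero. Insert them in $e_j-e_{j-1}=\mu_j\langle a_jg_j\rangle+\langle(d_j-\mu_ja_j)g_j\rangle$ to get
$$e_j=(1-\mu_j)e_{j-1}+\langle(\bar P^\circ_{j+1}-\bar P^\circ_j)g_j\rangle+\mu_j\langle\bar Z_j-\bar Q_j^\circ g_j\rangle+\langle(\mu_ja_j-d_j)g_j^2\rangle .$$

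Fix $l$ and let $\psi_j=\prod_{j<r\le l}(1-\mu_r)$. These numbers are nondecreasing, lie in $[0,1]$ and satisfy $\sum_{j\le l}\psi_j\mu_j\le1$. Solving the recursion gives $e_l=E_1+E_2+E_3$, where
$$E_1=\sum_{j\le l}\langle(\bar P^\circ_{j+1}-\bar P^\circ_j)\psi_jg_j\rangle,\qquad E_2=\sum_{j\le l}\psi_j\mu_j\langle\bar Z_j-\bar Q_j^\circ g_j\rangle,\qquad E_3=\sum_{j\le l}\psi_j\langle(\mu_ja_j-d_j)g_j^2\rangle .$$

Since $[\psi g]_2^*\le2B$, Lemma 5.5 gives $|E_1|\le2B\bar D_n$. Next, $Q_j^\circ=Z_j^\circ-P_j^\circ$ has norm at most $3\Pi_n$, so $|E_2|\le(1+3B)\bar\Pi_n\le B\bar D_n$. Finally, $E_3$ is a difference of two nonnegative sums, each at most $2B\bar D_n$ by (7).

Thus $|e_l|\le5B\bar D_n$ for all $l$. The expectation in ii) equals $\sum_j\varphi(s_j)(e_j-e_{j-1})$, and summation by parts finishes the proof. ∎

For Proposition 3.1 we use the following consequence of Theorem 2.1 of Liebscher [16].

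**Lemma 5.7** *Let $U_1,\dots,U_n$ be centered variables with mixing coefficients at most $\alpha(\cdot)$, such that $|U_i|\le1$ and $\mathbb EU_i^2\le v$. For every integer $1\le q\le n$ and every $\varepsilon>4q$,*
$$\mathbb P\Big\{\Big|\sum_iU_i\Big|>\varepsilon\Big\}\le4\exp\Big(-\frac{\varepsilon^2}{64nqv+3\varepsilon q}\Big)+\frac{4n}q\,\alpha(q).$$

We also use Bernstein's inequality for derivatives. It implies that the supremum defining $\|z\|$ is at most twice the maximum over $8n$ equally spaced frequencies.

**Lemma 5.8** *Assume A4 and A5. Let $A_i(t)=a(Y_i,C_i,t)\in[0,1]$ be nondecreasing in $t$, and put $\mu(t)=\mathbb E[k_n(X_1)A_1(t)]/p_n$. Then $[A-\mu]_2=O(\gamma_n)$ a.s.*

**Proof of Lemma 5.8:** Let $N=\lceil\gamma_n^{-2}\rceil$, so that $N\le2n/q_n$ for large $n$. Split the time axis into the nonempty intervals $\{t:l\le N\mu(t)<l+1\}$, $0\le l\le N$. Let $A^{l-}$ and $A^{l+}$ be the infimum and supremum of $A$ on the $l$th interval, and define $\mu^{l\pm}$ likewise.

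Let $U\ge0$ be the difference of two of the vectors $A^{l\pm}$, and let $u$ be the corresponding difference of the $\mu^{l\pm}$. The variables $k_n(X_i)(U_i-u)$ are centered, are bounded by $1$, and have second moment at most $p_nu$. Multiply them by $\cos i\theta$ or $\sin i\theta$ and apply Lemma 5.7 with $\varepsilon=cnp_n(\gamma_n\sqrt u+\gamma_n^2)$ and $c$ large.

There are $O(nN^2)$ choices of $U$ and of a grid frequency, so A5 makes the failure probabilities summable. Lemma 5.7 also gives $\sum k_n(X_i)\ge np_n/2$ eventually. Thus a.s., for large $n$ and all such $U$,
$$\|U-u\|\le c(\gamma_n\sqrt u+\gamma_n^2).\tag{8}$$

Write $A-\mu=S+R$, where $S=A^{l-}-\mu^{l-}$ on the $l$th interval. Along any partition, $S$ has at most $N$ nonzero increments. So (8) gives $[S]_2^2\le c(\gamma_n^2+N\gamma_n^4)\le c\gamma_n^2$.

By (8) again, $\|R(t)\|\le\langle A^{l+}-A^{l-}\rangle+1/N\le c\gamma_n^2$ on the $l$th interval. Since $[R]_1\le4$, we get $[R]_2^2\le2[R]_1\sup_t\|R(t)\|\le c\gamma_n^2$. ∎

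**Proof of Theorem 3.1:** We have $1/J\le32r_n^2$, so Lemma 5.4 proves the result for $W^B$. Now let $\xi$ be the sign of $\langle(W^K-1)f\rangle$ multiplied by $\mathbb 1_{\{D_n\le1/J\}}$. Lemma 5.6 i) gives
$$\mathbb E\big[|\langle(W^K-1)f\rangle|\,\mathbb 1_{\{D_n\le1/J\}}\big]\le2(\rho J)^{-1/2}\langle f^2\rangle^{1/2}.$$
Adding the two bounds proves the result for $W^*$. ∎

**Proof of Theorem 3.2:** Let $E=\{\langle(W^K-1)\varphi(Y)\rangle>u|\varphi|_{BV}D_n\}$, and suppose that $\mathbb P(E)>0$. Lemma 5.6 ii) with $\xi=\mathbb 1_E/\mathbb P(E)$ gives
$$u\,|\varphi|_{BV}\,\mathbb E(\xi D_n)<\frac{10}{\rho\sqrt{\mathbb P(E)}}\,|\varphi|_{BV}\,\mathbb E(\xi D_n).$$
Hence $\mathbb P(E)\le100/(\rho u)^2$. The same argument applies to $-\varphi$. ∎

**Proof of Proposition 3.1:** Let $P^0,Q^0,Z^0$ be defined with $\Gamma_0(t)=\mathbb P(C_1\ge t\wedge\tau)$ in place of $\Gamma$. Lemma 5.8 gives $[(P^0)^\circ]_2=O(\gamma_n)$. Moreover,
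$$Z_i^0(t)+1=\frac1{\Gamma_0(t\wedge T_i)}-\frac{(1-\delta_i)\mathbb 1_{\{T_i<t\}}}{\Gamma_0(T_i)}$$
is a difference of bounded nondecreasing processes, and $\mathbb E(Z_i^0(t)\mid X_i,Y_i)=0$. So Lemma 5.8 gives $[Z^0]_2=O(\gamma_n)$. Taking $k_n=1$ shows that $z(t)=n^{-1}\sum Z_i^0(t)$ also has 2-variation $O(\gamma_n)$.

Let $R_n(t)=n^{-1}\#\{i:T_i\ge t\}$. By A4, it is eventually bounded below on $[0,\tau]$ by a positive constant. If $Z$ is formed with $\bar G_n(t-)$, then $\sum_iZ_i(t)=0$ for $t\le\tau$. Indeed, the KME passes the weight of each censored unit to the units still at risk. Therefore $\Delta(t)=1/\bar G_n(t-)-1/\Gamma_0(t)$ satisfies
$$R_n(t)\Delta(t)=-z(t)-\frac1n\sum_i\delta_i\mathbb 1_{\{T_i<t\}}\Delta(T_i),\qquad t\le\tau .$$

Gronwall's lemma gives $\sup_{t\le\tau}|\Delta(t)|=O(\gamma_n)$. Since $\Gamma_0>\rho$, this proves the second assertion. The last sum then has total variation $O(\gamma_n)$. As $1/R_n$ is bounded and monotone, $\Delta$ has 2-variation $O(\gamma_n)$ on $[0,\tau]$.

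Finally, $P-P^0=\delta\mathbb 1_{\{T<t\}}\Delta(T)$ and $Q-Q^0=\mathbb 1_{\{T\ge t\}}\Delta(t\wedge\tau)$ both have 2-variation $O(\gamma_n)$. Thus $\Pi_n=O(\gamma_n)$. The result follows because $D_n$ increases with $\Pi_n$ and $\gamma_n\ge n^{-1/2}$. ∎

**Proof of Theorem 3.3:** Put $a=1/(8\sqrt{k\log n})$ and take constant covariates. Let $x_i$ (indexed modulo $n$) and $\sigma_0,\dots,\sigma_k$ be fair signs. Let the $U_i$ be uniform on $[-1,1]$, and let $S$ be uniform on $\{1,\dots,n\}$. All these variables are independent. Set
$$Y_i=\begin{cases}2&\text{if }U_i\le a\big(\sigma_0+\sum_{l=1}^k\sigma_lx_{i+l}\big),\\3&\text{otherwise,}\end{cases}\qquad C_i=\begin{cases}4&\text{if }x_{i+S}=1,\\1&\text{otherwise.}\end{cases}$$
Given $(x,\sigma,U)$, the lifetimes are nonrandom and $(C_i)$ is stationary. It therefore suffices to bound the probability under the joint law.

Condition on $S=s\le k$ and $\sigma_s=-\sigma_0$. These events have total probability $k/(2n)$. The limits below are uniform in $k$ and $s$. Put $u_i=a\sum_{1\le l\le k,\,l\ne s}\sigma_lx_{i+l}$, and note that $\delta_i=(1+x_{i+s})/2$. The threshold defining $Y_i$ equals $u_i$ if $\delta_i=1$, and $u_i+2a\sigma_0$ if $\delta_i=0$. So the observations do not depend on the fair sign $\sigma_0$.

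By Hoeffding's inequality, with probability tending to one, $\max|u_i|\le1/2$ and $1/4\le\langle\delta\rangle\le3/4$. Given such values of $u$ and $\delta$, reversing $\sigma_0$ changes each censored lifetime independently with probability $2a$, always in the same direction. Since $na\to\infty$, the two possible values of $\langle Y\rangle$ differ by at least $a/4$ with probability tending to one. For at least one value of $\sigma_0$, the error of $\hat\mu$ is then at least $a/8$.

It remains to bound $D_n$. Here $\Gamma(t)=\langle\delta\rangle$ for $t>1$, the path $Z$ has one jump, and $P$ has at most two. Hence
$$\Pi_n\le c\,\Big(\|\delta-\tfrac12\|+\big\|\delta\big(\mathbb 1_{\{U\le u\}}-\tfrac{1+u}2\big)\big\|+\|\delta u\|\Big).$$
By Hoeffding's inequality on the frequency grid, the first two norms are at most $c\sqrt{\log n/n}$ with probability tending to one. For the third,
$$\frac1n\sum_i\delta_iu_i\,\mathrm e(i\theta)=\frac a{2n}\sum_i\sum_{1\le l\le k,\,l\ne s}\sigma_lx_{i+l}(1+x_{i+s})\,\mathrm e(i\theta).$$
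This is a polynomial of degree at most $3$ in independent signs. Its monomials are distinct because $k<n/2$, so its $L^2$ norm is at most $(n\log n)^{-1/2}$.

Bonami's inequality [3] bounds the $L^p$ norm of a real polynomial of this kind by $(p-1)^{3/2}$ times its $L^2$ norm. Apply it to the real and imaginary parts with $p=2\log n$, and use Markov's inequality on the grid. With probability tending to one, $\|\delta u\|\le c\log n/\sqrt n$, and thus $D_n\le c_2\log^2n/\sqrt n$.

For $c_1\le1/64$, the event in the theorem therefore has probability at least $(\frac12-o(1))\,k/(2n)$. ∎

**Proof of Corollary 3.1:** Part i) is Theorem 3.2 with $\varphi(y)=y$. In ii), $\kappa\le\sup K/(h_n^d\ell_n(x))$. So $r_n\to0$ in probability, and Theorem 3.1 applies with $f=Y$.

For iii), write $K(u)=\int\hat K(v)\,\mathrm e(v\cdot u)\,dv$. For any $z\in\mathbb R^n$,
$$\sup_x\Big|\frac1n\sum_iz_iK\Big(\frac{x-X_i}{h_n}\Big)\Big|\le\int|\hat K(v)|\,\Big|\frac1n\sum_iz_i\,\mathrm e\Big(-\frac{v\cdot X_i}{h_n}\Big)\Big|\,dv.\tag{9}$$
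Take $z=(W^*-1)Y$ and apply Theorem 3.1 to the real and imaginary parts for each $v$.

For iv), take in (9) the martingale differences $z_i=Y_i-m(X_i)$. The right side then has expectation $O(n^{-1/2})$. Also $|\sum\omega_i(x)m(X_i)-m(x)|\le ch_n$ whenever $\ell_n(x)>0$. Combining these bounds with iii) gives the result. ∎
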